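# Foraging Within a Logarithm of the Square-Root Law for Generic Smooth Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A team of $m$ agents with speed $v$ and sensing radius $r$ must find and visit targets that arrive as a Poisson process with spatial density $\varphi$. As $r\to0$, the square-root law of Enright and Frazzoli gives the leading term $(\int\sqrt\varphi)^2/(4mvr)$ of the optimal waiting time. We ask how large the remainder is. Suppose that the environment is a convex polygon, that $\varphi$ is positive and $C^2$ with nondegenerate critical points, and that the arrival rate and team size are fixed. We prove that the remainder lies between a positive constant and $O(\log(1/r))$. Straight sweeps do much worse. A single agent that sweeps convex tiles, each with at least two lanes, loses at least order $r^{-1/3}$ if the lanes share a direction along which $\varphi$ varies. If $\varphi$ has a curved level line, it loses at least order $r^{-1/5}$ whatever direction it chooses in each tile. Our policy follows the level lines of $\varphi$ and commutes between them along lanes that also do useful searching.

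## I. Introduction

A vehicle that monitors a large region with a short-range sensor must decide how often to return to each place. It must also find a path that makes those returns on time. The first decision is a convex allocation problem. This paper concerns the price of the second.

The setting is the Dynamic Traveling Repairman Problem (DTRP) [1] with limited sensing, studied by Huynh, Enright and Frazzoli [2] and by Enright and Frazzoli [3]. They show that a searcher with a small sensor should visit a point $q$ with frequency proportional to $\sqrt{\varphi(q)}$. The resulting system time is, to leading order,

$$
T_{\rm sq}=\frac{1}{4mvr}\Big(\int_{\mathcal Q}\sqrt{\varphi(q)}\,dq\Big)^2 .
$$

Their policy divides the environment into tiles and sweeps each tile along straight lanes. Its guarantee is an additive error $o(1/r)$.

An error that is nearly bounded is much harder to achieve. Revisit intervals must be correct to a relative accuracy of about $\sqrt r$, and almost no travel can be wasted. Three obstacles arise when $\varphi$ varies smoothly. Lanes should follow the level lines of $\varphi$, but level lines are not parallel. The places that are due at a given moment are scattered, so the agent must keep commuting between them. Finally, jobs with different periods repeatedly fall due together.

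Related work treats these issues separately. Square-root rules and periodic schedules are classical in broadcasting [4], [5], where jitter has also been studied [6], but there is no travel between jobs. Patrolling games with a small sensor are studied in [7]. Lawn mowing [8], [9] and maximal distance minimizers [10] concern covering a region once. We know of no earlier estimate of the remainder in the square-root law for smoothly varying densities.

We borrow several ideas. Offset curves are standard in machining [11]. Partial lanes act like the dislocations of smectic crystals [12] and the branch points of stripe patterns [13]. Our timetable uses rounding that preserves linear constraints, as in [14], [15]; see [16] for discrepancy methods in broadcasting.

The contributions are as follows, under the assumptions of Sec. II. 1) Every policy has system time at least $T_{\rm sq}+c$, for a constant $c>0$. 2) For one agent, tile policies lose a power of $1/r$, under the conditions stated in the abstract. 3) For densities with nondegenerate critical points, a new single-agent policy has system time at most $T_{\rm sq}+C\log(1/r)$. 4) This extends to any fixed team, so that for such densities and all small $r$,

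$$
c\ \le\ \overline T_{\rm opt}-T_{\rm sq}\ \le\ C\log(1/r).
$$

We do not close the logarithmic gap.

Sec. II states the model. Sec. III proves the lower bounds. Sec. IV constructs and analyzes the single-agent policy, Sec. V treats teams, and Sec. VI concludes.

## II. Problem Formulation and Previous Results

The environment $\mathcal Q\subset\mathbb R^2$ is a compact convex polygon with nonempty interior. Targets arrive as a Poisson process of intensity $\lambda\varphi(q)\,dq\,dt$, where $\lambda>0$ and $\int_{\mathcal Q}\varphi=1$. The function $\varphi$ is positive and $C^2$ on a neighborhood of $\mathcal Q$. For the upper bounds we also assume:

**(G)** The Hessian of $\varphi$ is nonsingular at every critical point in $\mathcal Q$.

This condition is open and dense in the $C^2$ topology.

There are $m$ agents, with positions $p_i(t)\in\mathcal Q$ and speed at most $v$. We choose the time unit so that $v=1$. Agent $i$ *covers* the closed disk $B(p_i(t),r)$. A target is detected when it is covered, and served when an agent reaches it. Policies may use $\varphi$, $\lambda$, all past detections and independent randomization. They may be spatially biased. The system starts empty. If $n(t)$ targets are outstanding at time $t$, the system time is defined in the form given by Little's formula:

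$$
\overline T_\pi=\limsup_{T\to\infty}\frac1{\lambda T}\int_0^T\mathrm E[n(t)]\,dt,\qquad \overline T_{\rm opt}=\inf_\pi\overline T_\pi .
$$

Constants $c,C>0$, and those in $O(\cdot)$, may depend on $\mathcal Q,\varphi,\lambda,m$, but not on $r$. Throughout, $r$ is sufficiently small. We write $I=\int_{\mathcal Q}\sqrt\varphi$, $|S|$ for area, $\operatorname{len}S$ for length, and $S^r$ for the closed $r$-neighborhood of $S$.

In [3], $T_{\rm sq}$ is shown to be an asymptotic lower bound. For piecewise constant densities it is attained to leading order by the Biased Tile Sweep policy. That policy uses the subroutine SWEEP-SERVICE, which cuts a tile into parallel strips of width at most $2r$. The agent follows the bisectors of their bounding rectangles in order, and makes a perpendicular detour to each target that it passes in the current strip.

We use two standard facts. First, a compact connected set $S$ satisfies the tube inequality [10, Lemma 4.6]

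$$
|S^r|\le 2r\operatorname{len}S+\pi r^2. \tag{1}
$$

In particular, a path of length $\ell$ covers area at most $2r\ell$ outside its initial disk.

Second, let $a(q,t)$ be the time since $q$ was last covered, or $t$ if it never was. Inserting a target at $q$ does not affect the agents until $q$ is next covered. The Mecke formula [17, Ch. 4] therefore gives

$$
\mathrm E[\text{number of undetected targets at time }t]=\lambda\int_{\mathcal Q}\varphi(q)\,\mathrm E[a(q,t)]\,dq. \tag{2}
$$

## III. Lower Bounds on the Optimal System Time

The first bound holds for all policies. It comes from targets that enter the side of the sensor disk, which cannot be collected without searching some area twice.

**Theorem 1.** *For all small $r$, $\overline T_{\rm opt}\ge T_{\rm sq}+c$.*

*Proof.* Put $\tau(q)=I/(2mr\sqrt{\varphi(q)})$ and $\tau_*=\min_{\mathcal Q}\tau$, which is of order $1/r$. Then

$$
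\int\varphi\tau=2T_{\rm sq},\qquad \kappa:=\frac{\varphi\tau^2}{2}=\frac{T_{\rm sq}}{2mr}.
$$

Divide a long horizon $[0,T]$ into slots $[k\delta,(k+1)\delta]$, where $\delta=r/10$. Let $D_{ik}$ be the set covered by agent $i$ during slot $k$ but not at its start. By (1), $|D_{ik}|\le2r\delta$.

*Step 1: the cost of lost area.* A *gap* of $q$ is a maximal interval in which no agent covers $q$. It is *long* if its length is at least $\tau_*/2$. Consider the gaps that contain a multiple of $\delta$. Assign each, except possibly the last, to the slot $k$ in which it ends and to one agent $i$ that ends it. Then $q\in D_{ik}$. Let $F_{ik}\subset D_{ik}$ consist of the points with a long gap assigned to $(i,k)$. Call $2r\delta-|F_{ik}|$ the *loss* of $(i,k)$, and let $\omega T$ be the expected total loss.

A gap of length $Y$ contributes $Y^2/2$ to $\int a(q,t)\,dt$. We have $Y^2/2\ge\tau Y-\tau^2/2$ always, and $Y^2/2\ge\tau Y-\frac34\cdot\frac{\tau^2}2$ if the gap is not long. Outside the gaps considered, $q$ is within $r+\delta$ of an agent. Summing gives

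$$
\begin{aligned}
\frac1T\int_0^T\!\!\int\varphi\,\mathrm E[a]
&\ge 2T_{\rm sq}-Cr-\kappa\Big(2mr-\frac\omega4\Big)-o(1)\\
&=T_{\rm sq}+\frac{\kappa\omega}4-Cr-o(1),
\end{aligned} \tag{3}
$$

where $o(1)$ refers to $T\to\infty$. Since $\kappa$ is of order $r^{-2}$, it suffices to prove $\omega\ge cr^2$.

We may assume $\overline T_\pi\le T_{\rm sq}+1$. For large $T$, (2) and (3) then give $\omega=O(r^2)$. They also show that the time-averaged expected number of detected, unserved targets is $O(1)$.

*Step 2: many targets are seen sideways.* Call $q\in F_{ik}$ *sideways* if the vector $d=p_i(k\delta)-p_i((k-1)\delta)$ has length at least $\delta/2$ and makes an angle of at least $45^\circ$ with $q-p_i(k\delta)$.

If $|d|<\delta/2$, the convex hull of the path in slot $k-1$ has perimeter at most $3\delta/2$. Steiner's formula and the isoperimetric inequality then give $|D_{i,k-1}|\le1.6r\delta$, a loss of at least $0.4r\delta$. If $|d|\ge\delta/2$, the points of $F_{ik}$ that are not sideways lie in a quarter annulus of area $\frac\pi4(2r\delta+\delta^2)<1.65r\delta$. Thus the expected total sideways area is at least

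$$
(2mr-6\omega-1.65mr-o(1))T\ge0.3mrT.
$$

Count the targets that arrive at a sideways point during the last $\tau_*/2$ of its gap. By the Mecke formula, their expected number is at least $cT$. Discard a target if any of the following holds:

- it is detected within time $\tau_*$ of $0$ or $T$;
- it waits more than $\tau_*/4$ after detection;
- another target arrives within distance $7r$ and time $2\tau_*$ of it.

The expected number discarded is $O(rT)+o(T)$.

*Step 3: each remaining target causes a loss.* Let $x\in F_{ik}$ be such a target, served at time $u$.

Suppose first that agent $i$ serves it. Take coordinates with $p_i(k\delta)=0$, with $d$ along the positive first axis, and with $\arg x\in[45^\circ,180^\circ]$. Let $y_0$ have modulus $r$ and argument $\max(\arg x,100^\circ)$. Since $r<|x|\le1.1r$ and $0.05r\le|d|\le0.1r$, the cosine rule puts $y_0$ within $(1-c)r$ of both $x$ and $-d$. Hence a set of area $cr^2$ is covered by agent $i$ at times $(k-1)\delta$ and $u$, but not at $k\delta$. Each of its points lies in some $D_{ik'}\setminus F_{ik'}$.

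Suppose instead that another agent $i'$ serves it. The lens $E=B(p_i(k\delta),r)\cap B(x,r)$ has area at least $r^2$. It is covered by $i$ at time $k\delta$ and by $i'$ at time $u$. For each of these agents, consider the 200 slots ending with one that contains its covering time.

- If one agent starts all its 200 slots within $2r$ of $x$, its sets $F$ in those slots are disjoint subsets of $B(x,3.1r)$. It loses at least $(40-3.1^2\pi)r^2>9r^2$.
- Otherwise each point of $E$ belongs to a set $D$ of each agent. The two slots lie within a period shorter than $\tau_*/2$, so the point belongs to at most one of the corresponding sets $F$.

In all cases a loss of $cr^2$ occurs in slots that lie within time $\tau_*$ of the target's arrival, and in which the agent concerned comes within $3r$ of $x$. Different remaining targets are charged to different pairs of agent and slot. Hence $\omega\ge cr^2$. ∎

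We next consider policies of the type used in [2], [3]. A *tile policy* for one agent fixes a finite partition into convex tiles, a lane direction in each tile, and a periodic order in which tiles may repeat. All of these may depend on $r$. The agent applies SWEEP-SERVICE to the tiles in this order, serving only targets in the current tile. We require at least two strips in each tile.

**Theorem 2.** *Let $m=1$.*

*(a) Fix a direction $e$ with $\partial_e\varphi\not\equiv0$ on $\mathcal Q$. Every tile policy with all lanes parallel to $e$ has $\overline T_\pi\ge T_{\rm sq}+cr^{-1/3}$.*

*(b) Suppose that at some interior point $\nabla\varphi\neq0$ and the level line has nonzero curvature. Then every tile policy has $\overline T_\pi\ge T_{\rm sq}+cr^{-1/5}$.*

*Proof.* Let tile $S_i$ have probability $\varphi_i$, sweep length $\Lambda_i$, and extent $H_i$ perpendicular to its lanes. The lanes have total length at least $|S_i|/(2r)$. The connections between them have length at least $H_i/2$. Hence

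$$
2r\Lambda_i\ge|S_i|+rH_i=\int_{S_i}\Big(1+\frac r{\ell(q)}\Big)dq,
$$

where $\ell(q)$ is the length of the chord of $S_i$ through $q$ in the lane direction.

A point has one opportunity for service in each sweep of its tile. If $S_i$ is swept at expected rate $f_i$, the argument for (2) and convexity bound the mean wait there below by $1/(2f_i)$. Since $\sum f_i\Lambda_i\le1$, we obtain $\overline T_\pi\ge\frac12(\sum\sqrt{\varphi_i\Lambda_i})^2$. Let $\hat\varphi$ be the average of $\varphi$ along each chord. By Cauchy–Schwarz,

$$
\sqrt{4r\overline T_\pi}\ \ge\ \int_{\mathcal Q}\sqrt{\hat\varphi\,(1+r/\ell)}.
$$

On a chord, $\int(\sqrt{\hat\varphi}-\sqrt\varphi)=\int(\sqrt{\hat\varphi}-\sqrt\varphi)^2/(2\sqrt{\hat\varphi})$. The integrand above therefore exceeds $\sqrt\varphi$, in total along the chord, by at least

$$
c\int(\varphi-\hat\varphi)^2+c\min(\ell,r).
$$

In case (a), choose a disk in $\mathcal Q$ on which $|\partial_e\varphi|\ge c$, and put $k=1$. In case (b), put $k=2$ and choose a disk such that, for every direction, the first or second derivative in that direction stays at least $c$ in absolute value on the disk. A chord meeting the disk in length $l$ then contributes at least

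$$
c\big(l^{2k+1}+\min(l,r)\big)\ge c\,l\,r^{2k/(2k+1)}.
$$

Integration over the chords gives $\sqrt{4r\overline T_\pi}\ge I+cr^{2k/(2k+1)}$. ∎

## IV. Algorithms and Policies for a Single Agent

We give three subroutines and then assemble the policy. In this section $m=1$, and

$$
L=\lceil\log_2(1/r)\rceil,\qquad M=\lceil(rL)^{-1/4}\rceil,\qquad N=M^2,\qquad W=Nr.
$$

Thus $N^2r$ is of order $1/L$, and $W$ is of order $\sqrt{r/L}$.

### CONTOUR-SWEEP

This subroutine covers a region by curves that stay near level lines, with bounded excess length. We work in rescaled coordinates $(x,y)$ with sensing radius $\varepsilon$.

A *front* is a bounded semialgebraic function $h:\mathbb R\to\mathbb R$ with Lipschitz constant at most $1/10$. Let $K$ be the region on or below its graph, and let $h^t$ be the front bounding $K^t$. Write $\ell_J(h)$ for the length of the graph over an interval $J$.

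The obvious lane between $h$ and $h^{2\varepsilon}$ is $h^\varepsilon$, but it misses slivers at concave corners. The next lemma pays for these slivers with the shortening of the front.

**Lemma 3.** *For every front $h$ and bounded interval $J$,*

$$
\ell_J(h^t)\le\ell_J(h)+Ct. \tag{4}
$$

*There is also a semialgebraic 1-Lipschitz function $g$, with $h<g<h^{2\varepsilon}$, whose graph is within $\varepsilon$ of every point between $h$ and $h^{2\varepsilon}$. For every $J$ it satisfies*

$$
\ell_J(g)\le2\ell_J(h)-\ell_J(h^{2\varepsilon})+C\varepsilon. \tag{5}
$$

*Proof.* Join each point $P$ on the graph of $h^t$ to its nearest points in $K$. These segments do not cross, by the triangle inequality. If $P$ has several nearest points, also join it to all points of the graph of $h$ between them.

This gives a monotone family of segments $[a,P]$ whose ends trace both graphs. Parametrize it by the sum of the abscissae of $a$ and $P$, so that both ends are Lipschitz. Write

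$$
P=a+\varrho\,\mathbf n,\qquad \mathbf n=(\sin\alpha,\cos\alpha),\qquad \mathbf e=(\cos\alpha,-\sin\alpha),\qquad a'=A\mathbf e+B\mathbf n.
$$

Here $\varrho\ge t$, $|\tan\alpha|\le1/10$ and $|B|\le A/4$. The abscissae of $a$ and $P$ differ by at most $t$.

Where $\varrho=t$, both $\varrho'$ and $B$ vanish, by minimality of the distance. There $P'=(A+t\alpha')\mathbf e$. Where $\varrho>t$, the point $P$ is locally constant and $\alpha'=-A/\varrho$. In both cases, almost everywhere,

$$
0\le|P'|\le A+t\alpha'.
$$

Since $\alpha$ is bounded, integration proves (4).

Now take $t=2\varepsilon$ and $z=a+\varepsilon\mathbf n$. Then $z'=A_1\mathbf e+B\mathbf n$, with $A_1=A+\varepsilon\alpha'\ge A/2$. So $z$ traces the graph of a 1-Lipschitz function $g$ strictly between the two fronts. Moreover,

$$
|z'|-A_1=\frac{B^2}{|z'|+A_1}\le\frac{2B^2}{|a'|+A}=2(|a'|-A).
$$

Hence $|z'|\le2|a'|-|P'|+3\varepsilon\alpha'$, which integrates to (5).

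The $\varepsilon$-neighborhood of the graph of $g$ contains both fronts and meets each vertical line in an interval. It therefore contains the region between them. ∎

A *loop* is a closed curve, possibly self-intersecting, whose length is counted with multiplicity.

**Proposition 4.** *There is $\eta_0>0$ with the following property. Let $\|\psi-y\|_{C^2}\le\eta_0$, with $\psi=y$ outside $B(0,3)$. Let $R\subset B(0,2)$ be a compact polygonal region whose boundary lies in a connected polygonal set $\Gamma\subset B(0,2)$ of length $O(1)$. For small $\varepsilon$ there is a finite family of loops in $R$ such that:*

1. *each loop meets $\partial R$ and has length $O(1)$, and $\psi$ varies on it by $O(\sqrt\varepsilon)$;*
2. *every point of $R$ is within $\varepsilon$ of a loop or of $\partial R$;*
3. *the total length is at most $|R|/(2\varepsilon)+O(1)$.*

*Proof.* Start from the front $h=-3$. A *step* uses a set $\Pi$, which is either the plane or a half-plane $\{y\pm x/10\le\zeta\}$. It replaces $K$ by

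$$
K\cup(K^{4\varepsilon}\cap\Pi).
$$

The result is again bounded by a front.

*Step 1: choosing the half-planes.* Put $n=\lceil\varepsilon^{-1/2}\rceil$ and $w=4\varepsilon n$. We perform $\lceil6/w\rceil$ stages. Stage $k=0,1,\dots$ starts near the level $s_k=-3+kw$.

For small $\eta_0$, the level line $\{\psi=s_k\}$ is a graph of slope at most $1/20$. Let $b(x)$ be the value of $1/|\nabla\psi|$ along it. This function has Lipschitz constant at most $1/6$ and equals $1$ for $|x|\ge3$. Write $b=b_1+b_2$, where $b_2(x)$ is the positive variation of $b$ on $(-\infty,x]$. Both terms are Lipschitz with values in $[0,1]$. The first is nonincreasing and the second is nondecreasing.

Each nonempty set $\{b_j\ge i/n\}$, with $j=1,2$ and $1\le i\le n$, is a half-line or the whole line. Take the set $\Pi$ that cuts out the corresponding part of the level line. Raise its boundary by an amount in $[0,w]$, to be chosen in Step 3, and perform a step. A stage thus has at most $2n$ steps, and there are $O(1/\varepsilon)$ steps in all.

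*Step 2: the front follows the level lines.* Let $e_k\ge0$ be least such that, at the start of stage $k$,

$$
\{\psi\le s_k-e_k\}\subset K\subset\{\psi\le s_k+e_k\}.
$$

Then $e_0=0$. A stage advances the front by at most $2w$, so only points $q$ with $|\psi(q)-s_k|\le e_k+4w$ matter.

Before the boundaries are raised, the point of the level line with abscissa $x$ lies in $nb(x)+O(1)$ of the stage's sets $\Pi$. The boundaries are uniformly transverse to the level line. Consequently, the number of sets containing $B(q,2w)$ and the number meeting it are both

$$
\frac n{|\nabla\psi(q)|}+O\big(1+n(e_k+w)\big).
$$

The point $q$ is absorbed during the stage if its initial distance to $K$ is at most $4\varepsilon$ times the first number: follow a shortest segment from $K$ to $q$. It is not absorbed if that distance exceeds $4\varepsilon$ times the second number: trace back the steps that would absorb it.

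Both thresholds equal $w/|\nabla\psi(q)|+O(w(e_k+w))$, because $\varepsilon\le w^2$. Taylor's formula gives $e_{k+1}\le e_k+Cw(e_k+w)$. Hence $e_k=O(w)$ throughout, however the boundaries are raised.

*Step 3: lanes and their length.* Consider a step with $\Pi=\{y+x/10\le\zeta\}$; the other half-planes are symmetric. Put $H=h^{4\varepsilon}$. The new front equals $H$ up to an abscissa $\xi_1$, follows $\partial\Pi$ up to an abscissa $\xi_2$, and equals $h$ afterwards. Here

$$
\xi_2-\xi_1=\operatorname{len}\{x:\ h(x)+x/10<\zeta<H(x)+x/10\}.
$$

As $\zeta$ ranges over its allowed interval of length $w$, Step 2 confines these $x$ to an interval of length $O(w)$. Since $H-h\le5\varepsilon$, the average of $\xi_2-\xi_1$ is $O(\varepsilon)$. Choose $\zeta$ so that $\xi_2-\xi_1=O(\varepsilon)$. For a step using the whole plane, put $\xi_1=\xi_2=\infty$.

Apply Lemma 3 to $h$ and to $h^{2\varepsilon}$, obtaining lanes $g_1<g_2$. Let

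$$
E=\{x\le\xi_1,\ g_1(x)\le y\le g_2(x)\}.
$$

Let $\gamma$ consist of $\partial E$ and two *whiskers*, the graphs of $g_1,g_2$ over $[\xi_1,\xi_2+\varepsilon]$. Then $\gamma^\varepsilon$ contains the region added in the step. The sets $E$ of different steps are disjoint, because each lies strictly between consecutive fronts.

Put $J=[-4,4]\cap(-\infty,\xi_1]$ and $\Delta=\ell_J(h)-\ell_J(H)$. By (4) and (5), each lane has length at most $\ell_J(H)+2\Delta+C\varepsilon$ over $J$. By the coarea formula and (4), the area added over $J$ is

$$
\int_0^{4\varepsilon}\ell_J(h^t)\,dt\ge4\varepsilon\big(\ell_J(H)-C\varepsilon\big).
$$

The length of $\gamma$ over $[-4,4]$ is therefore at most the added area divided by $2\varepsilon$, plus $4\Delta+C\varepsilon$.

Up to $O(\varepsilon)$, the quantity $\Delta$ is the decrease in the length of the front over $[-4,4]$. These decreases telescope. If $V$ is the region between the first and last fronts over $[-4,4]$, the curves $\gamma$ have total length at most $|V|/(2\varepsilon)+O(1)$ over that interval. Also $V\supset B(0,2)$.

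*Step 4: restricting to $R$.* Take the parts of the curves $\gamma$ over $[-4,4]$ that lie outside the interior of $R$. Add $\Gamma$, the boundary of $[-4,4]^2$, and a segment joining these two. The resulting set is connected, since every component of every $\gamma$ is unbounded. Its $\varepsilon$-neighborhood contains $V\setminus R$.

By (1), the outside parts have length at least $|V\setminus R|/(2\varepsilon)-O(1)$. The inside parts therefore have length at most $|R|/(2\varepsilon)+O(1)$.

For each step, form the multigraph consisting of the boundary of the closure of $\operatorname{int}(R\cap E)$ and two copies of the whiskers' parts in $R$. It is finite by semialgebraicity, and all its degrees are even. Each component meets $\partial R$. Take an Euler circuit of each component as a loop.

The extra length is at most $\operatorname{len}\partial R$ for the boundary arcs, since the sets $E$ are disjoint, and $O(1)$ for the whiskers. This proves 3. Property 2 follows from the covering in Step 3. Property 1 follows from Step 2 and the Lipschitz bound on the lanes. ∎

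### TIMETABLE

The next subroutine schedules divisible jobs with different periods. It keeps the total workload nearly uniform while splitting the jobs into few batches.

Given a period $\theta$ and a function $X$ with $|X'|\le1/2$, schedule a visit at each jump of

$$
\nu(t)=\Big\lfloor\frac{t+X(t)}{\theta}\Big\rfloor. \tag{6}
$$

**Proposition 5.** *Fix $\bar\theta\ge1$. Let jobs $z=1,\dots,Z$ have rational periods $\theta_z\in[1,\bar\theta]$ and weights $\mu_z\ge0$ of total $\mu$. There are random continuous piecewise linear functions $X_z$, with $|X_z'|\le1/2$ and a common period that is a multiple of every $\theta_z$, such that:*

1. *$\big|\sum_z\mu_z\big(\mathrm E[\nu_z(t)]-t/\theta_z+\tfrac12\big)\big|\le C\mu/N$ for all $t$;*
2. *$\sum_z\mu_z\mathrm E[X_z'(t)^2]\le C\mu/N^2$ for almost all $t$;*
3. *on any interval between consecutive integers, the numbers of possible restrictions of the $X_z$ sum to at most $Z+CNL^2$.*

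*The constants depend only on $\bar\theta$.*

*Proof.* We start from a distribution satisfying 1 and 2, and discretize it from coarse time scales to fine ones.

*Step 1: the initial distribution.* Put $\sigma_j=2^j/N$. Let $j_*$ be least with $\sigma_{j_*}\ge2L\bar\theta$, so that $j_*=O(L)$ and $2^{j_*}=O(NL)$. Work on a time circle whose length is a multiple of $2^{j_*+2}$ and of every $\theta_z$. For each job, set

$$
X(t)=\sum_{j=0}^{j_*}\sum_b\xi_{jb}\,\chi(2^{-j}t-b),\qquad \chi(t)=\max(0,1-|t|).
$$

The coefficients are independent. Each $\xi_{jb}$ is $\sigma_j$ times the average of $L$ independent uniform variables on $[-1,1]$.

The function $X$ is affine between consecutive integers, and $|X'|\le2(j_*+1)/N\le1/2$. These facts hold for any coefficients with $|\xi_{jb}|\le\sigma_j$. Since $\operatorname{Var}\xi_{jb}=\sigma_j^2/(3L)$, property 2 holds initially. We also have

$$
|\mathrm E\,e^{iu\xi_{jb}}|\le\Big(\frac L{|u|\sigma_j}\Big)^L. \tag{7}
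$$

For noninteger $u$,

$$
\lfloor u\rfloor=u-\frac12+\sum_{k\ge1}\frac{\sin2\pi ku}{\pi k},
$$

with uniformly bounded partial sums. At every time, one hat function of each level is at least $1/2$. Applying (7) at level $j_*$ shows that $\mathrm E[\nu(t)]=t/\theta-1/2+O(2^{-L})$.

*Step 2: few constraints suffice.* Let $j\ge1$. Condition on any coefficients of levels at least $j$, and put $k_j=\lceil2L\bar\theta/\sigma_j\rceil$. By (7) at level $j-1$, the conditional expectation of the $k$th sine has modulus at most $(k_j/2k)^L$. The terms with $k>k_j$ contribute at most $2^{-L}$ in total.

Between consecutive integers, each remaining sine has angular frequency at most $10k_j$, for every realization. Take its Taylor polynomial about the midpoint, of degree less than $d_j=30k_j+L$. The error is at most $(5k_j)^{d_j}/d_j!\le2^{-d_j}$.

Thus, on each such interval, the conditional expectation of $\nu$ is within $2^{1-L}$ of a polynomial of degree less than $d_j$. The coefficients of this polynomial depend continuously on the conditioning values.

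The support of one level-$j$ hat consists of $2^{j+1}$ unit intervals. For each of them, record the polynomial's coefficients and the conditional expectation of $X'^2$. This gives a vector of dimension

$$
D_j=2^{j+1}(d_j+1)\le CL(N+2^j),\qquad\text{and}\qquad \sum_jD_j=O(NL^2).
$$

*Step 3: discretization.* Give each job a variable $U_z$, uniform on $[0,1]$. We replace the coefficients $\xi_{jb}$ by step functions of $U_z$. Treat levels in the order $j_*,j_*-1,\dots,1$. At each level, treat the even $b$ in one pass and the odd $b$ in a second pass. The hats in a pass have disjoint interiors.

Consider one hat. Its *parents* are the previously treated hats whose supports overlap its support. Their step functions divide the $Z$ copies of $[0,1]$ into intervals, say $n$ in total. On each interval, the vector of Step 2 is a continuous function of the new coefficient. By Carathéodory's theorem, its mean is a finite convex combination of its values.

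We require these mixtures to preserve the $n$ interval masses and the $\mu_z$-weighted sum of the vectors. These are $n+D_j$ linear equations in nonnegative variables. A basic solution has at most $n+D_j$ nonzero variables, with at least one for each interval. We can therefore realize it by making at most $D_j$ new cuts in the intervals.

Each pass preserves $\sum_z\mu_z\mathrm E[X_z'^2]$ exactly. It changes $\sum_z\mu_z\mathrm E[\nu_z(t)]$ by at most $4\mu2^{-L}$. The total change is $O(\mu Lr)=O(\mu/N)$.

Finally, delete level $0$. Its coefficients are still independent and centered, so this does not increase $\mathrm E[X_z'^2]$. It changes $X_z$ by at most $1/N$, so the new $\nu_z(t)$ lies between the old values at $t-2/N$ and $t+2/N$. This proves 1 and 2.

*Step 4: counting batches.* On a given unit interval, the functions $X_z$ depend only on the cuts made for the hats overlapping that interval and for their ancestors. A chain of parents uses each level at most twice, and its levels are nondecreasing. A level-$j$ ancestor is therefore supported within distance $\sum_{i\le j}4\cdot2^i<8\cdot2^j$ of the interval. There are $O(1)$ such hats at each level. They account for $O(\sum_jD_j)=O(NL^2)$ cuts, proving 3. ∎

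### DETOUR-SERVICE

This subroutine turns a search route into a service policy. Consider a periodic route in $\mathcal Q$, of speed at most one, that covers every point in every time interval of length $G$. Let $D$ be the time until a point is next covered, averaged over the route's period and over $\varphi$.

The agent follows the route. Whenever an outstanding target is within $r$ of the current route point, it suspends its progress and makes a round trip to that target. The trip is padded to last exactly $2r$.

**Proposition 6.** *If $16\lambda r\le1\le2\lambda G$, the system time is at most $D+C\lambda rG$.*

*Proof.* Divide progress along the route into epochs of length $G$. Let $S_i$ be the number of targets served in epoch $i$, which lasts $G+2rS_i$. These targets arrived in epoch $i-1$ or $i$.

The end of any epoch is bounded by a busy period of an M/D/1 queue with load $2\lambda r<1$ and finite initial work. It thus has finite second moment. Put $x_i=\mathrm E[S_i^2]^{1/2}$ and $y_i=2\lambda G+2\lambda r(x_{i-1}+x_i)\ge1$. Wald's second identity, applied to the arrivals in the two epochs, gives

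$$
x_i\le y_i+\sqrt{y_i}\le4\lambda G+\tfrac14(x_{i-1}+x_i).
$$

By induction, $x_i\le8\lambda G$.

Split the total wait of the targets arriving before time $T$ into time spent progressing and time spent on trips. A target needs progress at most $G$, and trips occupy expected time at most $2r\lambda T$ before $T$. The first part therefore has expectation at most $\lambda T(D+2\lambda rG)+o(T)$. The second has expectation at most

$$
2r\sum_{i\le T/G+2}\mathrm E[S_i(S_{i-1}+S_i)]\le C\lambda^2rGT+o(T).
$$

Dividing by $\lambda T$ proves the claim. ∎

### The Contour and Highway (CH) Policy

Assume (G). Let $\bar\varphi$ bound $\varphi$ on a compact neighborhood of $\mathcal Q$, and put $\theta(q)=\sqrt{\bar\varphi/\varphi(q)}\ge1$. The policy works in *rounds*, and $N$ rounds form one unit of *nominal time*. A point $q$ should be covered once every $\theta(q)$ nominal units.

**Triangles.** Fix a triangulation of $\mathcal Q$ and a small constant $\eta>0$. Repeatedly divide a triangle of diameter $\rho$ into four similar ones if both

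$$
\rho>r^{1/4}\qquad\text{and}\qquad\rho>\eta\min|\nabla\varphi|,
$$

where the minimum is over the triangle.

By (G), $|\nabla\varphi|$ is at least a constant times the distance to the finite set of critical points, or at least a constant if there are none. Hence only $O(1)$ triangles are divided in each generation. The final partition has $O(L)$ triangles, and their diameters sum to $O(1)$. Their angles are bounded below, and their diameters are at least $r^{1/4}/2\gg W$.

**Highway.** Cut each side of each triangle into the fewest equal *blocks* of length at most $1/M$. There are $O(M)$ blocks. For block $i$, choose a point $q_i$ in it and put $a_i=\lceil M\theta(q_i)\rceil$.

On the triangle's side of the block, place a rectangle of width $2rMa_i=O(W)$. Divide it into $Ma_i$ strips of width $2r$ parallel to the block. Their bisectors are the highway lanes, numbered from $0$.

Fix a closed walk that traverses the boundary of each triangle once. It is obtained by splicing the boundaries together at $O(L)$ points. Every round follows this walk, from a fixed starting point. In round $k=Mk_1+k_0$, with $0\le k_0<M$, the agent passes block $i$ in lane

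$$
k_0a_i+(k_1\bmod a_i). \tag{8}
$$

Each lane is used exactly once every $Ma_i$ rounds, so its nominal period is $a_i/M$.

Consecutive blocks on a side have $|a_i-a_{i+1}|=O(1)$. By (8), moving between them shifts the agent by only $O(M)$ lanes, although the highway has order $M^2$ lanes. These shifts cost $O(M^2r)=O(W)$ per round. Corners and splices cost $O(LW)$ per round. All these connections together cost $O(NLW)=O(1)$ per nominal unit.

**Loops and gates.** For a triangle of diameter $\rho$, let $R$ be the closure of what remains after removing its highway rectangles. Let $\Gamma$ consist of the triangle's boundary and the outlines of its three staircase-shaped highway strips. This set is connected, contains $\partial R$, and has length $O(\rho)$. It lies within $O(W)$ of the triangle's boundary.

Apply Proposition 4 after scaling by $1/\rho$ about a point $q_0$ of the triangle, with $\varepsilon=r/\rho$. There are two cases.

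- If $\rho\le\eta\min|\nabla\varphi|$, rotate $\nabla\varphi(q_0)$ onto the $y$-axis. On $B(0,3)$, the function $u\mapsto(\varphi(q_0+\rho u)-\varphi(q_0))/(\rho|\nabla\varphi(q_0)|)$ is $O(\eta)$-close to $y$ in $C^2$. Obtain $\psi$ by cutting off the difference outside $B(0,2)$.
- Otherwise $\rho\le r^{1/4}$, and $\varphi$ varies by $O(\rho^2)=O(\sqrt r)$ on the triangle. Take $\psi=y$.

In both cases $\varphi$ varies by $O(\sqrt r)$ on each loop. The loops have total length at most $|R|/(2r)+O(\rho)$.

Cut a closed walk through $\Gamma$, of length $O(\rho)$, into $O(\rho/W)$ arcs of length at most $W$, called *gates*. Treat each gate, traversed out and back, as one more loop. Assign every loop to a gate of its triangle that it meets, assigning these additional loops to their own gates.

Altogether there are $Z=O(1/W)=O(NL)$ gates. For gate $z$, let $\mu_z$ be the total length of its loops. Choose $\theta_z\in\frac1N\mathbb Z$ by rounding up the value of $\theta$ at one of its points. The total $\mu=\sum\mu_z$ is of order $1/r$.

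**Route.** Apply Proposition 5 to the gates. Independently for each loop $\gamma$, draw $X_\gamma$ from the distribution for its gate, and define $\nu_\gamma$ by (6). The loop is *due* in round $k$ if $\nu_\gamma$ jumps in $((k-1)/N,k/N]$.

When the agent passes a gate with due loops, it leaves the highway, follows the gate, traverses those loops, and returns. Apart from the loops themselves, this costs $O(W)$.

Each possible restriction of $X_z$ gives at most two visits in a unit interval. By property 3 of Proposition 5, there are $O(NL^2)$ exits per nominal unit, for every draw. Their cost is

$$
O(NL^2W)=O(L). \tag{9}
$$

The route is periodic. Choose a draw that minimizes its mean detection time $D$. Project the route onto $\mathcal Q$, keeping its timing; this increases neither its speed nor its distance to any point of $\mathcal Q$. The CH policy runs DETOUR-SERVICE on the result.

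**Theorem 7.** *Under (G), for one agent and all small $r$,*

$$
\overline T_{\rm CH}\le T_{\rm sq}+C\log(1/r).
$$

*Proof.* Every lane and loop is used in each nominal interval of a fixed length $O(1)$. During such an interval the agent travels $O(1/r)$. The route therefore covers $\mathcal Q$ with $G=O(1/r)$. By Proposition 6, it suffices to prove $\mathrm E[D]\le T_{\rm sq}+O(L)$, where the expectation is over the draw.

*Step 1: total work.* Let $\mathcal Q'$ consist of the points of $\mathcal Q$ farther than $r$ from every $\Gamma$. Its complement has area $O(r)$ and contributes $O(1)$ to $D$.

Assign each point of $\mathcal Q'\cap R$ to a loop of $R$ that covers it. Assign each other point of $\mathcal Q'$ to a highway lane of its triangle whose strip contains it. Let $\theta_*(q)$ be the nominal period of the assigned loop or lane, and write $\theta_*=\theta(1+e)$.

We have $e=O(1/N)$ on points assigned to loops. On the highway, whose area is $O(W)$, we have $e=O(1/M)$. Hence

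$$
\int_{\mathcal Q'}e^2=O(N^{-2}+WM^{-2})=O(rL). \tag{10}
$$

Let $A_\gamma$ be the set assigned to loop $\gamma$. Each loop meets some $\Gamma$, so (1) gives $|A_\gamma|\le2r\operatorname{len}\gamma$. By Proposition 4, these nonnegative differences sum to $O(r)$.

Similarly, the area of the highway rectangles exceeds their assigned area by $O(r+LW^2)=O(r)$. Indeed, a triangle's rectangles overlap or leave it only within $O(W)$ of its vertices.

If $\ell_H$ is the total length of the blocks, the mean length of lanes and loops per nominal unit is therefore

$$
\Lambda:=N\ell_H+\sum_z\frac{\mu_z}{\theta_z}=\frac1{2r}\int_{\mathcal Q'}\frac{dq}{\theta_*(q)}+O(1). \tag{11}
$$

By (9), the actual mean length $\Lambda'$ per nominal unit satisfies $\Lambda\le\Lambda'\le\Lambda+O(L)$. Both are of order $1/r$.

*Step 2: regularity of the visits.* For $t\in\frac1N\mathbb Z$, let $S(t)$ be the distance traveled by the end of round $Nt$. For $0\le t'-t\le C$,

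$$
S(t')-S(t)=N\ell_H(t'-t)+\sum_\gamma(\operatorname{len}\gamma)\big(\nu_\gamma(t')-\nu_\gamma(t)\big)+O(L).
$$

By Proposition 5, the first two terms have mean $\Lambda(t'-t)+O(1/(rN))$. By independence, their variance is $O(\sum(\operatorname{len}\gamma)^2)=O(1/r)$. Thus

$$
\mathrm E\big[(S(t')-S(t)-\Lambda(t'-t))^2\big]=O(L/r). \tag{12}
$$

This also holds conditionally on any one $X_\gamma$, since one loop contributes only $O(1)$.

For $q\in\mathcal Q'$, mark one time at which $q$ is covered in each traversal of its assigned lane or loop. Let $Y$ be the interval between consecutive marks. If they occur in rounds $k<k'$, then

$$
S\Big(\frac{k'-1}N\Big)-S\Big(\frac kN\Big)\le Y\le S\Big(\frac{k'}N\Big)-S\Big(\frac{k-1}N\Big).
$$

For a highway lane, $(k'-k)/N=\theta_*$. For a loop, consecutive jump times $t<t'$ satisfy

$$
(t'-t-\theta_*)^2=(X_\gamma(t')-X_\gamma(t))^2\le C\int_t^{t'}X_\gamma'^2.
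$$

Write $\langle\cdot\rangle$ for an average over one period of the route, taken over intervals $Y$ or over nominal time as appropriate. By (12),

$$
\mathrm E\big\langle(Y-\Lambda\theta_*)^2\big\rangle\le \frac{CL}r+\frac C{r^2}\,\mathrm E\langle X_\gamma'^2\rangle, \tag{13}
$$

with the last term absent for highway lanes.

*Step 3: detection time.* Since $X_\gamma$ is periodic, $\langle Y\rangle=\Lambda'\theta_*$ exactly, for loops as well as lanes. The mean time until $q$ is next covered is at most

$$
\frac{\langle Y^2\rangle}{2\langle Y\rangle}\le\frac{\Lambda'\theta_*}2+Cr\big\langle(Y-\Lambda\theta_*)^2\big\rangle.
$$

Integrate against $\varphi$ and use (13). Since $|A_\gamma|\le2r\operatorname{len}\gamma$, the terms involving $X_\gamma'$ contribute at most

$$
C\sum_z\mu_z\mathrm E\langle X_z'^2\rangle=O\big(1/(rN^2)\big)=O(L).
$$

With (11), this gives

$$
\mathrm E[D]\le\frac1{4r}\int_{\mathcal Q'}\frac{\sqrt\varphi}{1+e}\ \int_{\mathcal Q'}\sqrt\varphi\,(1+e)+O(L).
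$$

The terms linear in $e$ cancel in the product, which is at most $I^2+C\int e^2$. By (10), $\mathrm E[D]\le I^2/(4r)+O(L)$. ∎

## V. Multiple Agents with Equitable Regions of Dominance

The partition rule of [3] extends the result to a team without communication during operation. Cut $\mathcal Q$ by parallel lines into convex polygons $\mathcal V_1,\dots,\mathcal V_m$ with $\int_{\mathcal V_i}\sqrt\varphi=I/m$. Agent $i$ runs the CH policy on $\mathcal V_i$.

**Theorem 8.** *Let $\mathcal Q$ be a convex polygon, and let $\varphi$ be a density that is positive and $C^2$ on a neighborhood of $\mathcal Q$ and satisfies (G). Fix $m$, $v$ and $\lambda>0$. There are $c,C>0$ such that, for all small $r$,*

$$
c\ \le\ \overline T_{\rm opt}-\frac1{4mvr}\Big(\int_{\mathcal Q}\sqrt\varphi\Big)^2\ \le\ C\log\frac1r .
$$

*The partitioned CH policy satisfies the upper bound.*

*Proof.* Take $v=1$. The lower bound is Theorem 1. Put $\varphi_i=\int_{\mathcal V_i}\varphi$. Region $\mathcal V_i$ has arrival rate $\lambda\varphi_i$ and density $\varphi/\varphi_i$, which satisfies (G). By Theorem 7, the team's system time is at most

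$$
\sum_{i=1}^m\varphi_i\Big(\frac{(I/m)^2}{4r\varphi_i}+C\log\frac1r\Big)=\frac{I^2}{4mr}+C\log\frac1r .
$$

This is the upper bound. ∎

## VI. Conclusions

For generic smooth densities on a convex polygon, requiring the search effort to be delivered by continuous paths adds at most a logarithm to the square-root law. Tile sweeps lose a power of the sensing radius. Table I collects the bounds.

**Table I.** Excess system time over $T_{\rm sq}$ as $r\to0$, under the assumptions of Sec. II.

| Policies | Further assumptions | Excess |
|---|---|---|
| Tile policies with lane direction $e$ | $m=1$, $\partial_e\varphi\not\equiv0$ | at least $cr^{-1/3}$ |
| All tile policies | $m=1$, a curved level line | at least $cr^{-1/5}$ |
| All policies | none | at least $c$ |
| Partitioned CH policy | (G) | at most $C\log(1/r)$ |

The policy is an asymptotic construction. We have not optimized its constants or the cost of computing its timetable.

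Two questions remain. The first is whether the logarithm is necessary. In our construction it comes from balancing the accuracy of the timetable against the cost of leaving the highway; the contour lanes and the service detours each cost only $O(1)$. The second is the size of the remainder for merely Lipschitz densities, whose level lines may be too irregular to follow.
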